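# Cocoercive exact penalties for smooth monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Exact penalties turn a variational inequality into one unconstrained equation, but the known ones do not preserve monotonicity. We present one that does. Suppose that the operator is monotone with a locally Lipschitz Jacobian, that the constraints are convex with locally Lipschitz Hessians, and that a KKT pair exists. For large parameters the new penalty is cocoercive on the whole space, and its zeros are the KKT points that lie, together with a multiplier, in balls of prescribed radius. It evaluates the operator twice and needs no constraint qualification. For complementarity problems it has a closed form and yields a globally convergent Newton method. We also prove that one evaluation cannot suffice. Moreover, if only a Lipschitz constant of the operator is known, no fixed number of evaluations suffices in high dimension for formulas built from projections and linear combinations with continuous scalar coefficients.

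**Keywords** Variational inequality · Exact penalty · Cocoercivity · Nonlinear complementarity · Semismooth Newton method

## 1 Introduction

Consider the problem of finding $x\in\mathcal F=\{x\in\mathbb R^n\mid g(x)\le0\}$ such that

$$\langle F(x),y-x\rangle\ge0\quad\text{for all }y\in\mathcal F,\tag{VIP}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and $g:\mathbb R^n\to\mathbb R^m$ has convex components.

Multiplier methods replace (VIP) by a sequence of unconstrained monotone equations [5]. Exact penalties aim at a single equation. For optimization problems with inequality constraints, Fletcher proposed in 1973 to insert a multiplier estimate $\lambda(x)$ in the Lagrangian [7]. Glad and Polak gave a differentiable estimate in 1979 [8], from which Di Pillo and Grippo built a differentiable exact penalty function [3].

In 2010, de André and Silva carried this construction over to (VIP) [2]. Under the linear independence constraint qualification, they obtained a map of the primal variables that uses no derivatives of $F$. For a large parameter, its zeros in a given bounded set are KKT points. However, the map is not monotone, and their Newton method is globalized with a separate merit function, based on the Fischer–Burmeister reformulation.

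One would like to keep both exactness and monotonicity, since monotone equations can be solved globally without any merit function [16]. Better still, one would like the penalty $W$ to be *$1/\kappa$-cocoercive*:

$$\kappa\langle W(x)-W(\tilde x),x-\tilde x\rangle\ge\|W(x)-W(\tilde x)\|^2\quad\text{for all }x,\tilde x .$$

Equivalently, $I-2W/\kappa$ is nonexpansive. The Yosida approximation has this property, but each of its values requires the solution of another nonlinear variational inequality.

The explicit constructions known to us need more than monotonicity. Zhao and Li proved that the natural and normal maps are monotone, for suitable parameters, if $F$ is already cocoercive [19]. Gorbunov, Loizou and Gidel studied the operator $F(x-\gamma F(x))$ of the extragradient method [10] in the unconstrained case. They showed that it is cocoercive for affine monotone $F$ and small $\gamma$, but not for all Lipschitz monotone $F$ [9].

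In this paper we show that an explicit cocoercive exact penalty exists as soon as the data have one more Lipschitz derivative. We take an extragradient step and add a Tikhonov term whose weight is the *squared residual at the current point*. This term does not move the solutions, and it is large enough to compensate for the monotonicity lost in the step. The price is a radius $\rho$: solutions outside the ball of radius $\rho$ are discarded.

Section 2 defines the penalty, and Sect. 3 proves that it is cocoercive and exact. Section 4 gives a closed formula for complementarity problems and, more generally, for monotone inclusions with a computable resolvent. Section 5 shows that the second evaluation of $F$ is necessary and that, within a broad class of formulas, a Lipschitz bound on $F$ alone is not enough. Section 6 presents a Newton method.

## 2 Building a monotone penalty

We write $J$ for Jacobians and a prime for transposes. Norms are Euclidean or induced by Euclidean norms. The following assumption holds in this section and the next.

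**Assumption 2.1** *$F$ is monotone and has a locally Lipschitz Jacobian. Each $g_i$ is convex and has a locally Lipschitz Hessian.*

Let $L(x,\lambda)\stackrel{\rm def}{=}F(x)+Jg(x)'\lambda$. We call $(x,\lambda)$ a *KKT pair* if

$$L(x,\lambda)=0,\qquad g(x)\le0,\qquad\lambda\ge0,\qquad\langle\lambda,g(x)\rangle=0 .$$

In this case $x$ solves (VIP). Fix $c,\rho>0$ and set

$$B=\{x\mid\|x\|\le\rho\},\qquad\Lambda=\{\lambda\ge0\mid\|\lambda\|\le\rho\},\qquad\gamma(\lambda)=\frac1c\Big(10+\frac{\|\lambda\|^2}{\rho^2}\Big).$$

For $x\in B$, the multiplier estimate $\lambda(x)$ is any solution of

$$\min_{\lambda\in\Lambda}\ \psi(x,\lambda)\stackrel{\rm def}{=}\frac{\gamma(\lambda)}2\|L(x,\lambda)\|^2-\langle\lambda,g(x)\rangle.\tag{1}$$

This problem involves only $F(x)$, $g(x)$ and $Jg(x)$. With constant $\gamma$ it is essentially Fletcher's quadratic program [7]. Solutions of such programs may fail to be Lipschitz when the constraint gradients are dependent [13]. Our $\gamma$ regularizes the multiplier with a weight that vanishes at solutions, in the spirit of [12, 18].

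The penalty is defined on $B$ by

$$u(x)\stackrel{\rm def}{=}L(x,\lambda(x)),\qquad W_c(x)\stackrel{\rm def}{=}L\big(x-\gamma(\lambda(x))u(x),\,\lambda(x)\big)+\frac{\|u(x)\|^2}{c\rho^2}\,x.\tag{2}$$

Let $\Pi$ be the projection onto $B$. We extend a map $W$ from $B$ to $\mathbb R^n$ by the normal map construction (see [6, 19]):

$$W(x)\stackrel{\rm def}{=}W(\Pi x)+\frac\kappa2(x-\Pi x).\tag{3}$$

For $W_c$ we take $\kappa=c$.

**Proposition 2.2** *Problem (1) is convex. The maps $u$ and $W_c$ do not depend on the choice of $\lambda(x)$, and they are continuous on $B$. On the set where $u\ne0$, the estimate $\lambda(x)$ is unique and locally Lipschitz.*

*Proof* Fix $\lambda\in\Lambda$ and a direction $d$. Let $\alpha=\|Jg(x)'d\|$ and $\beta=\|L(x,\lambda)\|\,\|d\|/\rho$. Differentiation gives

$$c\,d'\nabla^2_{\lambda\lambda}\psi(x,\lambda)\,d\ge10\alpha^2-4\alpha\beta+\beta^2\ge2\alpha^2+\beta^2/2.\tag{4}$$

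Hence (1) is convex. On a segment of minimizers we have $\alpha=\beta=0$. So $u(x)$ is unique, and $\lambda(x)$ is unique unless $u(x)=0$. In the latter case (2) gives $W_c(x)=0$ for every minimizer. Continuity follows because $\Lambda$ is compact and limits of minimizers are minimizers.

If $u(x)\neq0$, then $\lambda(\cdot)$ is continuous near $x$, and (4) gives uniform strong convexity near $(x,\lambda(x))$. Since $\nabla_\lambda\psi$ is Lipschitz in $x$, adding the optimality conditions at two nearby points gives the Lipschitz estimate. □

## 3 Monotonicity and exactness results

Both of our penalties are analyzed through one differential inequality. A dot denotes differentiation along an affinely parametrized segment, and $\partial W$ is Clarke's generalized Jacobian.

**Lemma 3.1** *Let $W:B\to\mathbb R^n$ be continuous, and locally Lipschitz where it is nonzero. Suppose that, along every segment in $B$,*

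$$\kappa\langle\dot W,\dot x\rangle\ge\|\dot W\|^2+\frac{\|W\|^2\|\dot x\|^2}{7\rho^2}\tag{5}$$

*at almost every point where $W\ne0$. Extend $W$ by (3). Then:*

1. *$W$ is $1/\kappa$-cocoercive on $\mathbb R^n$.*
2. *If $W$ has a zero in $B$, then all its zeros lie in $B$.*
3. *If $W(x)\ne0$, then every matrix in $\partial W(x)$ is positive definite.*

*Proof* By (5), $\|\dot W\|\le\kappa\|\dot x\|$ almost everywhere on the part of a segment where $W\neq0$. By continuity, $W$ is Lipschitz on the whole segment. Its derivative vanishes almost everywhere on its zero set, so (5) holds almost everywhere.

Integrate from $\tilde z$ to $z$ and use Jensen's inequality. With $D=W(z)-W(\tilde z)$ we obtain

$$\kappa\langle D,z-\tilde z\rangle\ge\|D\|^2+\mu\|z-\tilde z\|^2,$$

where $\mu$ is the minimum of $\|W\|^2/(7\rho^2)$ on the segment.

For arbitrary $x$, write $z=\Pi x$ and $w=x-z$. Let $\Delta$ denote differences between the values at two points. Then $\Delta W=D+\frac\kappa2\Delta w$ and $\langle\Delta w,\Delta z\rangle\ge0$. Therefore

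$$\kappa\langle\Delta W,\Delta x\rangle\ge\|\Delta W\|^2+\frac{\kappa^2}4\|\Delta w\|^2+\mu\|\Delta z\|^2.\tag{6}$$

This proves item 1. Applied to two zeros it gives $\Delta w=0$, which proves item 2.

If $W(x)\ne0$, then either $W(\Pi x)\ne0$ or $x\notin B$. In the first case $\mu$ is bounded away from zero near $x$. In the second, $\Pi$ is a strict contraction near $x$, so $\|\Delta w\|$ is at least a positive multiple of $\|\Delta x\|$. In both cases (6) shows that $W$ is strongly monotone near $x$, which proves item 3. □

Let $M>0$ be an upper bound, on the ball $2B$, for

$$\|F\|/\rho,\quad\|JF\|,\quad\rho\operatorname{Lip}(JF),\quad\|Jg\|,\quad\rho\|D^2g\|,\quad\rho^2\operatorname{Lip}(D^2g).$$

**Proposition 3.2** *If $c\ge10^4M$, then $\|W_c-u\|\le\|u\|/100$ on $B$, and $W_c$ satisfies the hypotheses of Lemma 3.1 with $\kappa=c$.*

*Proof* Replacing $F$ and $g$ by $F(\rho\,\cdot)/\rho$ and $g(\rho\,\cdot)/\rho$, and rescaling $\lambda$, we may assume that $\rho=1$. Let $\epsilon=M/c\le10^{-4}$. Omitting arguments, write

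$$e=\gamma u,\qquad y=x-e,\qquad T=L(y,\lambda),\qquad\delta=T-u,$$

so that $W_c=T+\|u\|^2x/c$.

We have $\|u\|\le2M$ and $\|e\|\le11\|u\|/c\le22\epsilon$. Hence $y\in2B$. On $2B$, the Jacobian $K(\cdot)=J_xL(\cdot,\lambda)$ has norm and Lipschitz constant at most $2M$. It follows that

$$\|W_c-u\|\le2M\|e\|+\|u\|^2/c\le24\epsilon\|u\|,$$

which is the first claim.

By Proposition 2.2, it remains to prove (5). Along a segment, all the quantities above are differentiable at almost every point where $u\ne0$. At such a point put

$$a=\|\dot u\|,\qquad p=\|u\|\|\dot x\|,\qquad q=\|u\|\|\dot\lambda\|,\qquad\nu=(a^2+p^2+q^2)^{1/2}.$$

Since $c\dot e=c\gamma\dot u+2\langle\lambda,\dot\lambda\rangle u$ and $10\le c\gamma\le11$,

$$\max\{\|\dot e\|,\ \|e\|\|\dot x\|,\ \|e\|\|\dot\lambda\|\}\le12\nu/c.\tag{7}$$

We first bound two remainders. Let $r=g(y)-g(x)+Jg(x)e$. Then

$$\begin{aligned}\dot\delta&=(K(y)-K(x))\dot x-K(y)\dot e+(Jg(y)-Jg(x))'\dot\lambda,\\ \dot r&=\big(Jg(y)-Jg(x)+D^2g(x)e\big)\dot x-(Jg(y)-Jg(x))\dot e.\end{aligned}$$

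Consequently,

$$\|\dot\delta\|\le M\big(2\|e\|\|\dot x\|+2\|\dot e\|+\|e\|\|\dot\lambda\|\big),\qquad\|\dot r\|\le M\big(\tfrac12\|e\|^2\|\dot x\|+\|e\|\|\dot e\|\big).$$

By (7),

$$\|\dot\delta\|\le60\epsilon\nu,\qquad c\|\dot\delta\|\|\dot e\|\le720\epsilon\nu^2,\qquad c\|\dot r\|\|\dot\lambda\|\le216\epsilon\nu^2.\tag{8}$$

The optimality condition for (1) says that

$$v=g(x)-Jg(x)e-\|u\|^2\lambda/c$$

is normal to $\Lambda$ at $\lambda$. The normal cone is monotone, so $\langle\dot v,\dot\lambda\rangle\ge0$. Also, $g(y)=v+\|u\|^2\lambda/c+r$, and $K(y)$ is positive semidefinite by Assumption 2.1. As $\dot T=K(y)\dot y+Jg(y)'\dot\lambda$, we obtain

$$c\langle\dot T,\dot y\rangle\ge c\langle\dot\lambda,Jg(y)\dot y\rangle\ge q^2-2aq-216\epsilon\nu^2.$$

Next, $\dot T=\dot u+\dot\delta$ and the formula for $\dot e$ give

$$c\langle\dot T,\dot e\rangle\ge10a^2-2aq-720\epsilon\nu^2.$$

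Finally, the inner product of $\dot x$ with the derivative of $\|u\|^2x$ is at least $p^2-2ap$.

Add these three estimates, recalling that $\dot x=\dot y+\dot e$. Since $4aq\le6a^2+\frac23q^2$ and $2ap\le\frac32a^2+\frac23p^2$,

$$c\langle\dot W_c,\dot x\rangle\ge2a^2+\big(\tfrac13-936\epsilon\big)\nu^2.$$

On the other hand, (8) gives

$$\|\dot W_c\|\le a+60\epsilon\nu+\|u\|(2a+p)/c\le a+66\epsilon\nu,$$

so that $\|\dot W_c\|^2\le2a^2+8712\epsilon^2\nu^2$. Therefore

$$c\langle\dot W_c,\dot x\rangle\ge\|\dot W_c\|^2+p^2/5.$$

This implies (5), because $\|W_c\|\le1.01\|u\|$. □

Every remainder in (8) is quadratic in $(a,p,q)$, and this is why a term as small as $\|u\|^2x$ is sufficient. Gaining positivity from a weight that vanishes on the set to be preserved is reminiscent of the Diederich–Fornæss construction in complex analysis [4].

**Proposition 3.3** *Suppose that there is a KKT pair $(x^*,\lambda^*)$ with $\|\lambda^*\|<\rho$. For $x\in B$, we have $u(x)=0$ if and only if $(x,\lambda)$ is a KKT pair for some $\lambda\in\Lambda$. In that case $(x,\lambda(x))$ is a KKT pair.*

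*Proof* Let $(x,\lambda)\in B\times\Lambda$ be a KKT pair. Then $-\nabla_\lambda\psi(x,\lambda)=g(x)$ is normal to $\Lambda$ at $\lambda$. Thus $\lambda$ solves (1), and $u(x)=0$.

Conversely, let $u(x)=0$ and $\lambda=\lambda(x)$. Then $g(x)$ is normal to $\Lambda$ at $\lambda$. This means that $\langle\lambda,g(x)\rangle=\rho\|g(x)^+\|$, where $g(x)^+$ is the positive part. Monotonicity of $F$ and convexity of $g$ give

$$\begin{aligned}0=\langle L(x,\lambda)-L(x^*,\lambda^*),x-x^*\rangle&\ge\langle\lambda-\lambda^*,g(x)-g(x^*)\rangle\\&\ge(\rho-\|\lambda^*\|)\,\|g(x)^+\|.\end{aligned}$$

Hence $g(x)\le0$ and $\langle\lambda,g(x)\rangle=0$. □

Lemma 3.1 and the last two propositions prove our main result.

**Theorem 3.4** *Let Assumption 2.1 hold and let $c\ge10^4M$. Then $W_c$ is $1/c$-cocoercive on $\mathbb R^n$, and its generalized Jacobians are positive definite wherever $W_c\neq0$. If there is a KKT pair with $\|x^*\|\le\rho$ and $\|\lambda^*\|<\rho$, then*

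$$W_c^{-1}(0)=\{x\in B\mid(x,\lambda)\text{ is a KKT pair for some }\lambda\in\Lambda\}.$$

**Corollary 3.5** *Let Assumption 2.1 and Slater's condition hold, and let the solution set of (VIP) be nonempty and bounded. For all large $\rho$ and all $c\ge10^4M$, the penalty $W_c$ is cocoercive and its zeros are exactly the solutions of (VIP).*

*Proof* Let $g(\hat x)<0$. Every solution $x$ has a multiplier $\lambda$, and convexity gives $-\langle\lambda,g(\hat x)\rangle\le\langle F(x),\hat x-x\rangle$. Hence the set of KKT pairs is bounded. □

We have not optimized the constant $10^4$. Note that the threshold involves only upper bounds on the data, and no measure of regularity of the constraints.

## 4 A closed formula for nonlinear complementarity problems

If the projection onto $\mathcal F$ is available, problem (1) can be avoided. We treat the inclusion

$$0\in F(x)+A(x),\tag{9}$$

where $A$ is maximal monotone. When $A$ is the normal cone to $\mathcal F$, this is (VIP), and the resolvent of $A$ is the projection. For $x\in B$ define

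$$y=(I+A/c)^{-1}\big(x-F(x)/c\big),\qquad e=x-y,$$

$$V_c(x)\stackrel{\rm def}{=}ce+F(y)-F(x)+\frac{c\|e\|^2}{8\rho^2}\,x.\tag{10}$$

The first three terms form the residual of Tseng's forward-backward-forward method [17]. For the problem

$$x\ge0,\qquad F(x)\ge0,\qquad\langle F(x),x\rangle=0,\tag{NCP}$$

we simply have $e=\min\{x,F(x)/c\}$.

**Theorem 4.1** *Let $F$ be monotone and differentiable, with $\|JF\|\le\ell_1$ and $\operatorname{Lip}(JF)\le\ell_2$ on $4B$. Suppose that (9) has a solution in $B$, and let $c>0$ satisfy*

$$c\ge8\max\{\ell_1,\rho\ell_2\}.$$

*Extend $V_c$ by (3) with $\kappa=16c$. Then $V_c$ is $1/\kappa$-cocoercive on $\mathbb R^n$, and its zeros are exactly the solutions of (9) in $B$. At all other points its generalized Jacobians are positive definite.*

*Proof* The map $I-(I+A/c)^{-1}$ is nonexpansive. Hence $e$ is Lipschitz on $B$ with constant $1+2\ell_1/c\le5/4$. It vanishes exactly at the solutions, so $\|e\|\le5\rho/2$ and $y\in4B$. It follows that

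$$\|V_c/c-e\|\le\big(\tfrac18+\tfrac5{16}\big)\|e\|=\tfrac7{16}\|e\|.\tag{11}$$

Thus $V_c$ and $e$ have the same zeros in $B$.

Along a segment, put $a=\|\dot e\|$, $p=\|e\|\|\dot x\|/\rho$ and $\delta=(F(y)-F(x))/c$. Then

$$c\dot\delta=(JF(y)-JF(x))\dot x-JF(y)\dot e,\qquad\text{so}\qquad\|\dot\delta\|\le(a+p)/8.$$

Since $c(e+\delta)\in(F+A)(y)$, monotonicity gives $\langle\dot e+\dot\delta,\dot y\rangle\ge0$ almost everywhere. Therefore

$$\frac1c\langle\dot V_c,\dot x\rangle\ge\langle\dot e+\dot\delta,\dot e\rangle+\frac{p^2-2ap}8\ge Q\stackrel{\rm def}{=}\frac{7a^2-3ap+p^2}8,$$

while

$$\frac1c\|\dot V_c\|\le a+\frac{a+p}8+\frac5{16}(2a+p)=\frac7{16}(4a+p).$$

A check of discriminants shows that $(4a+p)^2\le60Q$ and $p^2\le12Q$. Hence $\|\dot V_c\|^2\le12c^2Q$, and

$$16c\langle\dot V_c,\dot x\rangle\ge\|\dot V_c\|^2+c^2p^2/3.$$

By (11), $\|V_c\|\le\frac{23}{16}c\|e\|$. Thus (5) holds, and Lemma 3.1 completes the proof. □

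In particular, the solutions of (9) in $B$ are the fixed points of a nonexpansive map that costs two evaluations of $F$ and one resolvent of $A$.

## 5 Limits of monotone penalties

We now ask whether the second evaluation and the extra derivative are needed. Both answers use an elementary rigidity property.

**Lemma 5.1** *Let $W$ be continuous and monotone on an open set containing a segment with direction $d$. If $\langle W,d\rangle=0$ on the segment, then $W$ is affine on it.*

*Proof* Let $x=\theta_1x^1+\theta_2x^2$ be a convex combination of points of the segment, and put $w=\theta_1W(x^1)+\theta_2W(x^2)$. For $y$ near $x$,

$$0\le\sum_i\theta_i\langle W(y)-W(x^i),y-x^i\rangle=\langle W(y)-w,y-x\rangle.$$

Letting $y\to x$ from every direction gives $W(x)=w$. □

### 5.1 One evaluation

Consider (NCP) in $\mathbb R^2$ with the affine monotone maps

$$F_+(s,t)=(t,\,2-s),\qquad F_-(s,t)=(-t,\,s-4).$$

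**Proposition 5.2** *There is no function $\Phi$ such that both maps $W_\pm(x)=\Phi(x,F_\pm(x))$ are continuous and monotone on a neighborhood of the segment $[1,5]\times\{0\}$, and vanish on that segment exactly at the solutions of their respective problems.*

*Proof* On this segment, $(s,0)$ solves the first problem if $s\le2$, and the second if $s\ge4$. The point $\bar x=(3,0)$ solves neither. Since $F_+(\bar x)=F_-(\bar x)$, we have $W_+(\bar x)=W_-(\bar x)$.

By monotonicity, the first component of this vector is both nonnegative and nonpositive. Hence the first component of $W_+$ vanishes on $[1,3]\times\{0\}$. By Lemma 5.1, $W_+$ is affine there. It vanishes for $s\le2$, so $W_+(\bar x)=0$, a contradiction. □

This covers the penalty of [2], for every value of its parameters, and every reformulation by a continuous NCP function.

### 5.2 Finitely many evaluations

Write $\mathbb R^n=(\mathbb R^2)^m$, and denote the $i$-th block of a vector $v$ by $v_i$. We consider the mixed complementarity problem with feasible set $\mathcal F=(\mathbb R\times\mathbb R_+)^m$.

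**Definition 5.3** A *formula with $N$ evaluations* computes $W_F(x)=y^{N+1}$ by the recursion

$$v^0=x,\qquad y^j_i=\varphi_j\big(v^0,\dots,v^{j-1};\,v^0_i,\dots,v^{j-1}_i\big),\qquad v^j=F(y^j)\quad(j\le N).$$

Here each $\varphi_j$ is a continuous function with values in $\mathbb R^2$, independent of $F$ and $i$. When the arguments before the semicolon are fixed, we require that:

1. $\varphi_j$ is positively homogeneous of degree one in the remaining arguments;
2. its first component is a linear function of their first components.

Thus a formula may use any number of projections onto $\mathcal F$. It may also form linear combinations whose scalar coefficients are arbitrary continuous functions of everything computed so far, and apply the Fischer–Burmeister function to the constrained coordinates. The extragradient operator, Tseng's operator and (10) are formulas with two evaluations.

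Let $U$ be the open unit ball. Let $\mathcal M$ be the class of monotone, 1-Lipschitz, $C^\infty$ maps $F$ with $F(0)=0$. Write $R(s,t)=(t,-s)$, and let $F_0\in\mathcal M$ act as $R/2$ on the first block and as zero on the others.

Given $(F,x)$, freeze the arguments before the semicolon at their computed values, and call the resulting maps $\bar\varphi_j$. For $\tau\in\mathbb R^N$, consider the planar recursion

$$\xi^0=(1,0),\qquad\eta^j=\bar\varphi_j(\xi^0,\dots,\xi^{j-1}),\qquad\xi^j=\tau_jR\eta^j.\tag{12}$$

The first component of $\eta^{N+1}$ has the form

$$P(\tau)=\alpha_0+\sum_{j=1}^N\alpha_j\tau_jt_j,\tag{13}$$

where $t_j$ is the second component of $\eta^j$ and the $\alpha_j$ do not depend on $\tau$. Put $\bar P=P(\frac12,\dots,\frac12)$.

The next proof prescribes different Jacobians at the different evaluation points. This device comes from the stability theory of Runge–Kutta methods [1]. For other impossibility results in operator splitting, see [15].

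**Lemma 5.4** *Let $N\geq1$ and $m\ge N+2$. Suppose that $W_F$ is monotone on $U$ for every $F\in\mathcal M$. If $\bar x\in U$ is supported in the first two blocks, then the quantities frozen at $(F_0,\bar x)$ satisfy*

$$0\le\bar P\le2^N\alpha_0.\tag{14}$$

*Proof* **Step 1: separating the evaluation points.** Let $E_k$ be the subspace of vectors supported in the first $k$ blocks. Fix a closed ball $S$ whose interior contains the points $y^j$ computed for $(F_0,\bar x)$. Let $0<\theta<1-\|\bar x\|$. For $2\le k\le N+2$, let $\mathcal U_k$ be the set of pairs $(F,x)$ such that:

- $x\in E_k$ and $\|x-\bar x\|<\theta$;
- $F\in\mathcal M$ is strongly monotone and has Lipschitz constant less than one;
- $\max_S\|F-F_0\|<\theta$, and $F(E_l)\subset E_l$ for all $l\ge k$.

These sets increase with $k$, and they contain $(F_0+\mu I,\bar x)$ for small $\mu>0$. Let $d_k$ be the largest number of distinct points among $y^1,\dots,y^N$ for a pair in $\mathcal U_k$. Then $1\le d_2\le\dots\le d_{N+2}\le N$, so $d_k=d_{k+1}$ for some $k$.

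Fix such a $k$ and a pair $(F,x)\in\mathcal U_k$ attaining $d_k$. By homogeneity and invariance, all its vectors $y^j$ and $v^j$ lie in $E_k$. Until the last paragraph of the proof, (12) and (13) refer to this pair.

**Step 2: prescribing the Jacobians.** Call $\tau\in\{\pm\frac12\}^N$ admissible if $\tau_j=\tau_l$ whenever $y^j=y^l$, and fix such a $\tau$. Take any $\mu\in(0,\frac14]$ so small that $F$ is $\mu$-strongly monotone and $(1-\mu)$-Lipschitz. Let $\hat R$ act as $R$ on block $k+1$ and as zero elsewhere, and put

$$A_j(y)=F(y^j)+(\mu I+\tau_j\hat R)(y-y^j).$$

Given a small $r_0>0$, choose a smooth function $\chi$ with values in $[0,1]$ such that

$$\chi=1\text{ near }0,\qquad\chi=0\text{ on }[r_0,\infty),\qquad r\,|d\chi/dr|\le\mu/4.$$

A slowly varying function of $\log r$ will do. In the disjoint balls of radius $r_0$ around the distinct points $y^j$, define

$$G(y)=F(y)+\chi(\|y-y^j\|)\big(A_j(y)-F(y)\big),$$

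and put $G=F$ elsewhere.

We have $\|A_j(y)-F(y)\|\le2\|y-y^j\|$. Hence $JG$ differs from a convex combination of $JF$ and $\mu I+\tau_j\hat R$ by at most $\mu/2$ in norm. So $G$ is $\mu/2$-strongly monotone and $(1-\mu/2)$-Lipschitz. Moreover, $\|G-F\|\le2r_0$, and $G(0)=0$ if $r_0$ is small.

Let $d$ be the first unit vector of block $k+1$. For small $r_0$ and $\epsilon>0$, we conclude that $(G,x+\epsilon d)\in\mathcal U_{k+1}$.

**Step 3: testing monotonicity.** Since $G(y^j)=F(y^j)$ for $j\le N$, the formula makes the same computations for $(G,x)$ and $(F,x)$. Hence the points $y^j(\epsilon)$ computed for $(G,x+\epsilon d)$ converge to $y^j$ as $\epsilon\downarrow0$.

For $y$ near $y^j$, block $k+1$ of $G(y)$ is exactly $(\mu I+\tau_jR)y_{k+1}$. By homogeneity and continuity, $y^j(\epsilon)_{k+1}/\epsilon$ therefore converges to the vector $\eta^j$ of (12), computed with $\mu I+\tau_jR$ in place of $\tau_jR$.

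We draw two conclusions. First, since $W_G(x)\in E_k$, monotonicity gives $\langle W_G(x+\epsilon d),d\rangle\ge0$. Second, distinct evaluation points remain distinct for small $\epsilon$. Since $d_{k+1}=d_k$, coincident ones must remain coincident.

Letting $\epsilon\downarrow0$ and then $\mu\downarrow0$, we obtain, for every admissible $\tau$ and all $j,l\le N$,

$$P(\tau)\ge0,\qquad\eta^j=\eta^l\ \text{ whenever }y^j=y^l.\tag{15}$$

**Step 4: averaging.** Choose an admissible $\tau$ uniformly at random. Given $j$, let $l$ be the first index with $y^l=y^j$. By (15), $\tau_jt_j=\tau_lt_l$. The number $t_l$ depends only on $\tau_1,\dots,\tau_{l-1}$, which are independent of $\tau_l$. So every term of the sum in (13) has mean zero, and $P$ has mean $\alpha_0$.

Now $P\ge0$, and $(\frac12,\dots,\frac12)$ has probability at least $2^{-N}$. This proves (14) for $(F,x)$.

Finally, let $\theta\downarrow0$. By induction on $j$, the vectors computed for $(F,x)$ converge to those computed for $(F_0,\bar x)$. Both $\bar P$ and $\alpha_0$ are continuous functions of these vectors, and (14) follows. □

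**Theorem 5.5** *Let $N\ge1$ and $m\ge N+2$. No formula with $N$ evaluations has either of the following properties.*

1. *For every $F\in\mathcal M$, the map $W_F$ is monotone on $U$, and its zeros in $U$ are the solutions in $U$ of (VIP) with $\mathcal F=(\mathbb R\times\mathbb R_+)^m$.*
2. *For every $F\in\mathcal M$, the map $W_F$ is cocoercive on $U$ and has the same zeros in $U$ as $F$.*

*Proof* Suppose that one of the properties holds, and let $W=W_{F_0}$. Define

$$x(s)=\big((s,0),(\tfrac14,0),0,\dots,0\big),\qquad x^*=\big((0,0),(\tfrac12,0),0,\dots,0\big).$$

In both cases $W(x^*)=0$. Fix $s_0>0$ with $2^Ns_0^2<1/16$.

Let $0<s\le s_0$, and freeze the formula at $(F_0,x(s))$. The first components of the first two blocks of $W(x(s))$ are $s\bar P$ and $\alpha_0/4$. By monotonicity and Lemma 5.4,

$$0\le\langle W(x(s)),x(s)-x^*\rangle=s^2\bar P-\frac{\alpha_0}{16}\le\alpha_0\Big(2^Ns^2-\frac1{16}\Big).$$

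Together with (14), this forces $\alpha_0=\bar P=0$.

In case 2, cocoercivity now gives $W(x(s))=0$, although $F_0(x(s))\neq0$.

In case 1, $x(s)$ is a solution exactly when $s\le0$. So the first component of $W(x(s))$ vanishes for all $|s|\le s_0$. By Lemma 5.1, $W(x(s))$ is affine in $s$. It vanishes for $s\le0$, and hence also at $x(s_0)$, which is not a solution. □

Suppose that we add to the definition of $\mathcal M$ any finite bound on $\operatorname{Lip}(JF)$. Then Theorem 4.1 achieves each of the two properties with $N=2$, in every dimension. Without such a bound, no fixed $N$ does. We do not know whether Theorem 5.5 extends to formulas outside Definition 5.3.

## 6 Numerical methods

Let $W$ be either $W_c$, with $\kappa=c$, or $V_c$, with $\kappa=16c$. Assume all the hypotheses of Theorem 3.4 or Theorem 4.1, respectively, so that $W$ has a zero $x^*$.

Any fixed point method for nonexpansive maps now applies to $I-2W/\kappa$. For example, Halpern's iteration with anchor weights $1/(k+2)$ gives $\|W(x^k)\|\le\kappa\|x^0-x^*\|/(k+1)$, by [11].

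The penalty also globalizes its own Newton method, by a standard safeguard. No regularization of the linear system is needed for the step to exist. Below, $\partial_B$ is the B-subdifferential.

**Safeguarded Newton method** *Choose $x^0\in\mathbb R^n$, $\sigma\in(0,1)$ and $\beta>0$, and set $k=0$.*

1. *If $W(x^k)=0$, stop.*
2. *Choose $H_k\in\partial_BW(x^k)$ and solve $H_kd^k=-W(x^k)$.*
3. *If $\|W(x^k+d^k)\|\le\sigma\|W(x^k)\|$ and $\|d^k\|\le\beta\|W(x^k)\|^{1/2}$, set $x^{k+1}=x^k+d^k$. Otherwise set $x^{k+1}=x^k-W(x^k)/\kappa$.*
4. *Increase $k$ and go to Step 1.*

Recall that a solution $\bar x$ of (NCP) is *b-regular* if the principal submatrix $JF(\bar x)_{II}$ is nonsingular whenever $\{i\mid\bar x_i>0\}\subset I\subset\{i\mid F_i(\bar x)=0\}$.

**Theorem 6.1** *Under the assumptions of this section, the method is well defined. From any starting point it either stops at a solution or converges to one. Suppose in addition that $W=V_c$ is applied to (NCP), and that the limit $\bar x$ is b-regular with $\|\bar x\|<\rho$. Then the convergence is Q-quadratic.*

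*Proof* The matrices $H_k$ are positive definite by Lemma 3.1. For every zero $x^*$, cocoercivity shows that a step of the second kind satisfies

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\|W(x^k)\|^2/\kappa^2,\qquad\|W(x^{k+1})\|\le\|W(x^k)\|.$$

Hence the accepted Newton steps have lengths bounded by a geometric sequence. It follows that $\|x^k-x^*\|$ converges for every zero $x^*$.

If infinitely many Newton steps are accepted, then $W(x^k)\to0$ by the test in Step 3. Otherwise $W(x^k)\to0$ by the first inequality above. So an accumulation point is a zero of $W$, and the whole sequence converges to it.

For the last claim, write (10) as $V_c(x)=G(x,e(x))$, where $e(x)=\min\{x,F(x)/c\}$. The map $G$ has a Lipschitz derivative, so $V_c$ is strongly semismooth at $\bar x$. Moreover, $J_xG(\bar x,0)=0$, and $J_eG(\bar x,0)=cI-JF(\bar x)$ is nonsingular. By the implicit function theorem, $V_c$ and $e$ are differentiable at the same points near $\bar x$. Therefore

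$$\partial_BV_c(\bar x)=(cI-JF(\bar x))\,\partial_Be(\bar x).$$

By b-regularity, all these matrices are nonsingular. The local theory of the semismooth Newton method [6, 14] then gives

$$\|x^k+d^k-\bar x\|=O(\|x^k-\bar x\|^2),\qquad\|x^k-\bar x\|=O(\|W(x^k)\|).$$

Both tests in Step 3 thus hold for all large $k$, and the result follows. □

We have not tested the method numerically, and the thresholds for $c$ are likely to be conservative.
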